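# A LOGMOID UNIT COSTS $(\log\log\alpha)^{\Theta(1)}$ LOGMOID-1 NEURONS AT ARBITRARY ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learnable activation function adds expressive power only to the extent that a fixed one cannot imitate it. We measure this for the Logmoid Activation Unit (LAU), $f(x;\alpha,\beta)=x\ln(1+\alpha\,\mathrm{sigmoid}(\beta x))$. Let $N(\alpha)$ be the least number of Logmoid-1 neurons ($\alpha=\beta=1$) that approximate $f(x;\alpha,1)$ on $[-1,1]$ to every accuracy, with arbitrary depth, skip connections and real weights. For large $\alpha$ we prove

$$c\left(\frac{\ln\ln\alpha}{\ln\ln\ln\alpha}\right)^{1/3}\le N(\alpha)\le C\ln\ln\alpha .$$

The upper bound is an explicit five-layer construction, and it extends to whole networks. The lower bound persists when every neuron learns its own $\alpha$ in a fixed compact subset of $(-1,\infty)$. Thus learning $\alpha$ can save an unbounded factor in the number of neurons, but never more than a doubly logarithmic one. The main step shows that approximating a Logmoid unit at fixed size forces an exact identity between Logmoid gates.

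## 1 INTRODUCTION

The activation function is the source of nonlinearity in a feed-forward network. Classical choices, such as Sigmoid, ReLU and Softplus, are fixed before training. Later designs carry trainable parameters, including PReLU (He et al., 2015), Swish (Ramachandran et al., 2017) and the Padé Activation Unit (Molina et al., 2019). Every continuous non-polynomial activation is universal (Leshno et al., 1993), so a comparison of their expressive power has to take network size into account.

The LAU paper (Anonymous) introduced the family

$$f(x;\alpha,\beta)=x\ln(1+\alpha\sigma(\beta x)),\qquad \sigma(x)=\frac1{1+e^{-x}}. \tag{1}$$

Its approximation theorems concern the fixed member Logmoid-1, with $\alpha=\beta=1$. Its experiments find that training $\alpha$ and $\beta$ usually improves on that member. This leaves open how much any approximation result for Logmoid-1 can be improved by making the parameters learnable.

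The parameter $\beta$ is absorbed by the weights, so the question concerns $\alpha$. A lower bound is difficult because networks of fixed size do not form a closed set. As their weights diverge, a few neurons produce products, derivatives and exponentials. A lower bound has to exclude every such degeneration at every depth.

Our contributions are the following. Networks may have skip connections and unrestricted real weights, and their size is not allowed to depend on the accuracy.

1. One LAU is approximated to every accuracy by $O(\ln\ln\alpha)$ Logmoid-1 neurons in five hidden layers, as $\alpha\to\infty$. The same factor suffices for a whole LAU network.
2. If $N$ neurons with parameters in a compact range approximate an LAU to every accuracy, then $N$ gates with parameters in that range compute its gate $\ln(1+\alpha\sigma)$ exactly.
3. Such networks need at least $(\ln\ln\alpha)^{1/3-o(1)}$ neurons at any depth. With one hidden layer the exact order is $\ln\alpha$.

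In the last two items, the range is $|\ln(1+\alpha_j)|\le b$ for a fixed $b\ge\ln2$.

Section 2 reviews the closest results, and Section 3 describes the Logmoid gates. Section 4 gives the construction, Section 5 gives the lower bounds, and Section 6 concludes. The theorems are proved in the appendices.

## 2 RELATED WORKS

In this section, we discuss three kinds of comparison between activation functions.

### 2.1 SIMULATION OF RELU

Zhang et al. (2024) approximate a ReLU network to every accuracy by networks with any of a large class of activations, using three times the width and twice the depth. We adopt their notion of simulation. They leave lower bounds for these factors open. Petersen et al. (2021) show that sets of fixed-size networks are typically not closed, so the impossibility of an exact representation does not by itself rule out a simulation.

### 2.2 LEARNABLE ACTIVATIONS

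Tang & Townsend (2026) separate trainable rational activations from smooth fixed ones. Their lower bound for the smooth networks assumes bounded parameters. Wang et al. (2026) separate learnable from fixed activations for two-layer networks of the same width.

### 2.3 TAME ACTIVATIONS

Yarotsky (2021) counts oscillations to show that fixed-size networks with Pfaffian activations cannot approximate all continuous functions. All Logmoid units have the same Pfaffian format, so this count does not distinguish them.

Our lower bound borrows three other ideas. Limits are replaced by formal series, as in approximate algebraic complexity (Bürgisser, 2004), and we use the series with which van den Dries et al. (1997) proved undefinability results. The theorem of Ax (1971) is applied in the manner of the structure theorem of Risch (1979). Identities are reduced to finitely many Taylor coefficients, as in zero testing (van der Hoeven & Shackell, 2006).

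Compared with these works, the present result has two new features:

1. It separates a learnable activation from its own fixed members by an unbounded factor, with no restriction on depth or weights.
2. It bounds this factor from both sides in terms of the learned parameter.

## 3 LOGMOID GATE FAMILY

In this section, we fix the notation and record three elementary properties.

Let $\mathrm{sp}(x)=\ln(1+e^x)$ be Softplus. For $\alpha>-1$, put $a=\ln(1+\alpha)$ and

$$h_a(x)=\ln(1+\alpha\sigma(x))=\mathrm{sp}(x+a)-\mathrm{sp}(x),\qquad g_a(x)=xh_a(x). \tag{2}$$

We call $h_a$ the *gate* of $g_a$. Logmoid-1 is $g=g_{\ln2}$, with gate $h=h_{\ln2}$. Since $f(x;\alpha,\beta)=g_a(\beta x)/\beta$ for $\beta\ne0$, and $f$ is linear for $\beta=0$, we omit $\beta$.

A *network with $N$ neurons* computes

$$z_j=g_{c_j}(u_j),\qquad j=1,\dots,N, \tag{3}$$

where $u_j$ is any real affine function of the input and $z_1,\dots,z_{j-1}$. The output is an affine function of the input and all the $z_j$. The *depth* is the number of neurons on a longest path, and *shallow* means depth at most one. A *gate network* is defined in the same way, with $h_{c_j}$ in place of $g_{c_j}$.

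A network of either kind is *Logmoid-1* if all $c_j=\ln2$, and *$b$-bounded* if all $|c_j|\le b$. We always assume $b\ge\ln2$, so Logmoid-1 networks are $b$-bounded. The range $1\le\alpha\le5$ suggested in the LAU paper is covered by $b=\ln6$.

We say that $N$ neurons of a given kind *simulate* a function on a compact set if, for every $\varepsilon>0$, some network of that kind with at most $N$ neurons has uniform error less than $\varepsilon$ there. In estimates, $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Proposition 1** *The gates have the following properties.*

*(1) $|h_a(x)|\le|a|$, $\;h_{-a}(x)=-h_a(x-a)$, and $h_{a+a'}(x)=h_a(x)+h_{a'}(x+a)$.*

*(2) $a\,h_a(x)=g_a(-x-a)-g_a(x)+a(x+a)$.*

*(3) For $t>0$, let $q=\ln\frac{1+2t}{1+t}$ and $\kappa(t)=\ln\bigl(1+\frac{t}{(1+2t)^2}\bigr)$. Then*
$$h(h(x)+\ln t)=q+h_{\kappa(t)}(x+q).$$

*Proof.* Part (1) follows from Eq.(2) and $0<\mathrm{sp}'<1$. From $\mathrm{sp}(-x)=\mathrm{sp}(x)-x$ we get $h_a(-x-a)=a-h_a(x)$, which gives (2). With $y=e^x$, the exponentials of both sides of (3) equal
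$$\frac{(1+2t)+(1+4t)y}{(1+t)+(1+2t)y}.\qquad\square$$

By (2), a gate is computed exactly by two neurons with the same parameter and a skip connection. The gate $h_0$ is zero and needs no neuron.

## 4 SIMULATION WITH LOGMOID-1

The function $\kappa$ takes every value in $(0,\ln\frac98]$. By Proposition 1, two Logmoid-1 gates therefore compute any $h_a$ with $|a|\le\ln\frac98$. Telescoping gives every $h_a$ in depth two, at a cost of order $1+|a|$. In this section, we reduce that cost exponentially.

### 4.1 THE DOUBLING FUNCTION CONSTRUCTED WITH LOGMOID-1

Consider the bounded function

$$\psi(x)=\mathrm{sp}(2x)-2\,\mathrm{sp}(x). \tag{4}$$

**Proposition 2** *A Logmoid-1 gate network of depth at most four computes $\psi$ exactly on $\mathbb R$.*

*Proof.* With $y=e^x$, let
$$u(x)=x+\ln\tfrac29+2h_{\ln6}(x-\ln3),\qquad\text{so that}\qquad e^{u(x)}=\frac{2y(2y+1)^2}{(y+3)^2}.$$
The numerator of $1+e^u$ factors as
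$$(y+3)^2+2y(2y+1)^2=(y^2+1)(8y+9).$$
The numerator of $1+64e^u$ is $Q(y)=(y+3)^2+128y(2y+1)^2$. Its signs at $y=0,-\frac14,-\frac12,-1$ are $+,-,+,-$. It thus has three negative roots, and $Q(y)=9\prod_{i=1}^3(1+e^{q_i}y)$ with real $q_i$. Hence
$$h_{\ln64}(u(x))=\sum_{i=1}^3\mathrm{sp}(x+q_i)-\mathrm{sp}(2x)-\mathrm{sp}\bigl(x+\ln\tfrac89\bigr).$$
Rearranging gives

$$\psi(x)=\sum_{i=1}^3h_{q_i}(x)-h_{\ln(8/9)}(x)-h_{\ln64}(u(x)). \tag{5}$$

Each of the six gates in Eq.(5), counting the one inside $u$, is a Logmoid-1 gate network of depth at most two. $\square$

### 4.2 SIMULATION SIZE

Iterating $\mathrm{sp}(x)=2\,\mathrm{sp}(x/2)+\psi(x/2)$ in Eq.(2) yields, for every integer $k\ge0$,

$$h_a(x)=2^kh_{a/2^k}\Bigl(\frac{x}{2^k}\Bigr)+\sum_{j=1}^k2^{j-1}\Bigl[\psi\Bigl(\frac{x+a}{2^j}\Bigr)-\psi\Bigl(\frac{x}{2^j}\Bigr)\Bigr]. \tag{6}$$

Halving $a$ thus costs a constant number of neurons.

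**Theorem 1** *Let $a\in\mathbb R$. On every compact interval, $g_a$ is simulated in depth at most five*

*(1) by at most $C\ln(2+|a|)$ Logmoid-1 neurons;*

*(2) by at most $C\ln(2+|a|/b)$ $b$-bounded neurons.*

*Moreover, a network with any number of inputs, $N$ neurons, depth $D$ and all $|c_j|\le|a|$ is simulated on every compact set by at most $CN\ln(2+|a|)$ Logmoid-1 neurons in depth at most $5D$.*

Theorem 1 limits what learning the parameters can achieve in approximation. Any uniform error attained by LAU networks with $1\le\alpha\le5$ is attained, up to an arbitrarily small excess, by Logmoid-1 networks that are larger by a constant factor. For example, $k=4$ halvings suffice for $\alpha=5$, and $k=11$ suffice for $\alpha=10^{100}$. Appendix A contains the proof.

## 5 LOWER BOUNDS FOR LOGMOID ACTIVATION UNITS

In this section, we show that the overhead in Theorem 1 cannot be made constant. Throughout, $I$ is any compact interval of positive length.

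### 5.1 FROM SIMULATION TO EXACT IDENTITIES

**Theorem 2** *Let $\varphi$ be a gate $h_a$ or Softplus. If $N$ $b$-bounded neurons simulate $\varphi(x)$ or $x\varphi(x)$ on $I$, then a $b$-bounded gate network with at most $N$ gates equals $\varphi$ on all of $\mathbb R$. If the simulating networks are shallow, the gate network can be taken shallow.*

Conversely, an exact network of $N$ gates gives a simulation of $x\varphi(x)$ by $2N+4$ neurons, using Proposition 1(2) and the multiplication in Appendix A. So, for this task, diverging weights offer essentially nothing beyond one final product. The proof is in Appendix B.

**Corollary 1** *No finite number of $b$-bounded neurons simulates Softplus on $I$, whatever the value of $b$. Two neurons with unrestricted $\alpha$ do simulate it.*

*Proof.* The output of a gate network is an affine function plus a bounded function. Softplus is not of this form, so Theorem 2 gives the first claim. For the second, use Proposition 1(2) and

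$$h_a(x-a)=\mathrm{sp}(x)-\mathrm{sp}(x-a)\longrightarrow\mathrm{sp}(x)\qquad(a\to\infty), \tag{7}$$

where the convergence is uniform on $I$. $\square$

### 5.2 SHALLOW NETWORKS

**Theorem 3** *For $a\ne0$, the least number of neurons with which shallow $b$-bounded networks simulate $g_a$ on $I$ lies between $|a|/b$ and $2\lceil|a|/b\rceil$.*

Together with Theorem 1, this gives an exponential gap between one and five hidden layers. The proof is in Appendix C.

### 5.3 DEEP NETWORKS

Our main lower bound shows that no further exponential saving is possible.

**Theorem 4** *If $N\ge1$ $b$-bounded neurons, at any depth and with any real weights, simulate $g_a$ on $I$, then*

$$|a|\le b\,(N+1)^{CN^3}. \tag{8}$$

The proof, in Appendix D, studies the set of values $e^a$ that $N$ gates can reach exactly. Corollary 1 shows that this set is bounded. We show that it is also semi-algebraic over $\mathbb Z$ with controlled complexity, which turns boundedness into Eq.(8).

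### 5.4 SUMMARY OF RESULTS

Table 1 collects the bounds. The lower bound in its last two rows follows from $N^3\ln(N+1)\ge L/C$, which is a restatement of Eq.(8). The last row gives the estimate in the abstract.

Table 1: Neurons needed to simulate one LAU, with $a=\ln(1+\alpha)$ and $L=\ln(|a|/b)\ge2$.

| Simulating networks | Lower bound | Upper bound |
|---|---|---|
| $b$-bounded, shallow | $e^L$ | $2\lceil e^L\rceil$ |
| $b$-bounded, any depth | $c(L/\ln L)^{1/3}$ | $CL$ |
| Logmoid-1, any depth ($b=\ln2$) | $c(L/\ln L)^{1/3}$ | $CL$ |

## 6 CONCLUSIONS

We first constructed a Logmoid-1 network that halves the parameter $\ln(1+\alpha)$ at constant cost. We then showed that every fixed-size simulation of an LAU by $b$-bounded networks yields an exact identity between gates, and we bounded the reach of such identities. The cost of fixing $\alpha$ is therefore $(\ln\ln\alpha)^{\Theta(1)}$ as $\alpha\to\infty$.

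We have not closed the gap between the exponents $1/3$ and $1$. The lower bounds show that smaller networks have an error bounded away from zero, but they do not estimate that error. The construction uses weights that grow as the error decreases, and none of the results concerns training.

## REFERENCES

Anonymous. LAU: A novel two-parameter learnable Logmoid Activation Unit. Manuscript under double-blind review.

M. Aschenbrenner, L. van den Dries, and J. van der Hoeven. The surreal numbers as a universal H-field. *Journal of the European Mathematical Society*, 21, 2019.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

G. Binyamini. Multiplicity estimates: a Morse-theoretic approach. *arXiv:1406.1858*, 2014.

P. Bürgisser. The complexity of factors of multivariate polynomials. *Foundations of Computational Mathematics*, 4, 2004.

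C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10, 1994.

A. Gabrielov. Multiplicity of a zero of an analytic function on a trajectory of a vector field. In *The Arnoldfest*, Fields Institute Communications 24, 1999.

K. He, X. Zhang, S. Ren, and J. Sun. Delving deep into rectifiers. In *ICCV*, 2015.

M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6:861–867, 1993.

A. Molina, P. Schramowski, and K. Kersting. Padé activation units. *arXiv:1907.06732*, 2019.

P. Petersen, M. Raslan, and F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Foundations of Computational Mathematics*, 21, 2021.

A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.

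P. Ramachandran, B. Zoph, and Q. V. Le. Searching for activation functions. *arXiv:1710.05941*, 2017.

R. H. Risch. Algebraic properties of the elementary functions of analysis. *American Journal of Mathematics*, 101, 1979.

M. Tang and A. Townsend. Rational neural networks have expressivity advantages. *arXiv:2602.12390*, 2026.

L. van den Dries, A. Macintyre, and D. Marker. Logarithmic-exponential power series. *Journal of the London Mathematical Society*, 56:417–434, 1997.

L. van den Dries, A. Macintyre, and D. Marker. Logarithmic-exponential series. *Annals of Pure and Applied Logic*, 111:61–113, 2001.

J. van der Hoeven and J. Shackell. Complexity bounds for zero-test algorithms. *Journal of Symbolic Computation*, 41, 2006.

M. Wang, J. Wang, Y. Xia, K. Shen, and S. Zhong. More expressive feedforward layers: Part I. Token-adaptive mixing of activations. *arXiv:2605.26647*, 2026.

D. Yarotsky. Elementary superexpressive activations. *arXiv:2102.10911*, 2021.

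S. Zhang, J. Lu, and H. Zhao. Deep network approximation: Beyond ReLU to diverse activation functions. *Journal of Machine Learning Research*, 25, 2024.

## A PROOF OF THEOREM 1

For (1), take the least $k\ge0$ with $|a|/2^k\le\ln\frac98$. By Propositions 1 and 2, Eq.(6) computes $h_a$ exactly with at most $C(k+1)$ Logmoid-1 neurons in depth at most four.

For (2), take the least $k\ge0$ with $|a|/2^k\le b$. Compute the first term of Eq.(6) directly by Proposition 1(2), and the other terms as before.

It remains to multiply by $x$, for which we use the standard difference quotient (Pinkus, 1999). Since $h'(0)=1/6$, we have $g(t)+g(-t)=t^2/3+O(t^4)$. Therefore
$$S_\delta(t)=3\delta^{-2}\bigl(g(\delta t)+g(-\delta t)\bigr)\longrightarrow t^2\qquad(\delta\to0)$$
locally uniformly. It follows that
$$\tfrac14\bigl[S_\delta(x+h_a(x))-S_\delta(x-h_a(x))\bigr]\longrightarrow g_a(x)$$
locally uniformly. This adds four neurons and one layer.

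For a whole network, replace every neuron by this construction. Locally uniform convergence of continuous functions is preserved by affine combinations and by composition, so the outputs converge uniformly on compact sets. $\square$

## B PROOF OF THEOREM 2

We first show that a limit of networks is given locally by a finite formula. We then remove from that formula everything except the gates.

### B.1 LIMITS OF NETWORKS

We use the ordered field $\mathbb T\supset\mathbb R$ of logarithmic-exponential series (van den Dries et al., 1997; 2001). It has the following properties. For the countability of supports, see also Aschenbrenner et al. (2019).

- **(T1)** Its elements are formal series of monomials, with real coefficients and countable support. Each $u\in\mathbb T$ splits uniquely as $u=U+p+\eta$. Here $U$ contains only infinitely large monomials, $p\in\mathbb R$ is the constant coefficient, and $\eta$ is infinitesimal.
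- **(T2)** It has an exponential, with $e^u=e^Ue^p\sum_n\eta^n/n!$, where $e^U$ is a monomial. For infinitesimal $\eta$, $\ln(1+\eta)$ is given by its Taylor series. In these series, and in products, each monomial receives only finitely many contributions.
- **(T3)** $(\mathbb T,\exp)$ is an elementary extension of $(\mathbb R,\exp)$. That is, the two ordered exponential fields satisfy the same first-order sentences with real parameters.

For a subfield $K\subset\mathbb R$, let $\mathbb T_K$ be the set of series whose coefficients all lie in $K$. By (T2), $\mathbb T_K$ is a ring, and it contains $e^\eta$ and $\ln(1+\eta)$ for each of its infinitesimal elements $\eta$.

**Lemma 1** *Under the hypothesis of Theorem 2, there are an open interval $J$, numbers $c_j\in[-b,b]$, and real analytic functions $p_1,\dots,p_N$ on $J$ with the following property. Put $v_j=h_{c_j}(p_j)$, and consider the fields of meromorphic functions*
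$$\mathcal F_j=\mathbb R(x,e^{p_1},v_1,\dots,e^{p_j},v_j).$$
*Then $p_j\in\mathcal F_{j-1}$ for every $j$, and $\varphi\in\mathcal F_N$. In the shallow case, all the $p_j$ are affine.*

*Proof.* Let $f$ be the simulated function. The statement that for every $\varepsilon>0$ some $b$-bounded network with $N$ neurons is within $\varepsilon$ of $f$ on $I$ is first-order. The same is true of its shallow version. By (T3), we may take $\varepsilon$ infinitesimal. This gives a network $F$ with parameters in $\mathbb T$ such that, for every real $x\in I$, the constant coefficient of $F(x)$ is $f(x)$.

The shape parameters of $F$ have the form $\tilde c_j=c_j+\gamma_j$, with $c_j\in[-b,b]$ and $\gamma_j$ infinitesimal. Choose a countable field $K\subset\mathbb R$ that contains the numbers $e^{c_j}$ and all coefficients of all parameters of $F$. Then $e^{\pm\tilde c_j}\in\mathbb T_K$.

Fix a real $x\in I$. Split the pre-activations as $u_j=U_j+p_j+\eta_j$, and put
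$$K_j=K\bigl(x,e^{p_1},h_{c_1}(p_1),\dots,e^{p_j},h_{c_j}(p_j)\bigr)\subset\mathbb R.$$
We prove by induction that $u_j\in\mathbb T_{K_{j-1}}$ and $z_j\in\mathbb T_{K_j}$. The first claim follows from the induction hypothesis, because $u_j$ is affine in $x,z_1,\dots,z_{j-1}$. For the second, it suffices to show that $h_{\tilde c_j}(u_j)\in\mathbb T_{K_j}$. We drop the index $j$ in the formulas.

If $U=0$, then
$$h_{\tilde c}(u)=h_c(p)+\ln\bigl(1+\sigma(p+c)(e^{\eta+\gamma}-1)\bigr)-\ln\bigl(1+\sigma(p)(e^\eta-1)\bigr),$$
and the numbers $h_c(p)$, $\sigma(p+c)$, $\sigma(p)$ lie in $K_j$.

If $U<0$, then $e^u$ is an infinitesimal element of $\mathbb T_{K_j}$ by (T2), and
$$h_{\tilde c}(u)=\ln(1+e^{\tilde c}e^u)-\ln(1+e^u).$$

If $U>0$, the same is true of $e^{-u}$, and
$$h_{\tilde c}(u)=\tilde c+\ln(1+e^{-\tilde c}e^{-u})-\ln(1+e^{-u}).$$

This completes the induction. Taking constant coefficients gives $p_j\in K_{j-1}$ and $f(x)\in K_N$.

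Thus each $x\in I$ comes with a list of $N+1$ rational expressions over $K$. They give $p_1,\dots,p_N,f(x)$ successively in terms of the generators of $K_0,\dots,K_N$, and their denominators do not vanish there. In the shallow case we choose the first $N$ expressions affine, since $p_j$ is then the constant coefficient of an affine function of the real number $x$.

There are only countably many such lists, so one list serves an uncountable set $X\subset I$. Choose a point of $X$ that is an accumulation point of $X$. On an open interval $J$ around it the denominators stay nonzero, so the list defines analytic functions $p_1,\dots,p_N$. Its last expression agrees with $f$ on $X\cap J$, and hence on $J$ by analyticity. So $f\in\mathcal F_N$. Dividing by $x$ if necessary gives $\varphi\in\mathcal F_N$. $\square$

### B.2 REDUCTION TO GATES

We use the following case of Ax (1971, Theorem 3). If $\xi_1,\dots,\xi_m$, with $m\ge1$, are real analytic functions on an interval and are $\mathbb Q$-linearly independent modulo constants, then

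$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\xi_1,\dots,\xi_m,e^{\xi_1},\dots,e^{\xi_m})\ge m+1. \tag{9}$$

Go through the list $x,p_1,v_1,\dots,p_N,v_N$ in order. Call an entry *new* if it is not in the $\mathbb Q$-span of the real constants and the earlier entries. Let $m$ be the number of new entries, and let $V$ be the $\mathbb Q$-span of the constants and all entries. Put
$$E=\{x,e^x\}\cup\{e^{p_j}:p_j\text{ new}\}\cup\{v_j:v_j\text{ new}\}.$$

**Step 1: $E$ is algebraically independent.** We claim that every entry and its exponential are algebraic over $\mathbb R(E)$. We use induction along the list, starting from $x,e^x\in E$.

- If an entry is not new, it is a rational combination of earlier entries plus a constant. Its exponential is a constant times a product of rational powers of earlier exponentials.
- If $p_j$ is new, then $p_j\in\mathcal F_{j-1}$ and $e^{p_j}\in E$.
- If $v_j$ is new, then $v_j\in E$ and

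$$e^{v_j}=\frac{1+e^{c_j}e^{p_j}}{1+e^{p_j}}. \tag{10}$$

This proves the claim. The family $E$ has $m+1$ members. Applying Eq.(9) to the new entries shows that these members are algebraically independent.

**Step 2: $\varphi\in V$.** We have $\varphi\in\mathcal F_N$, and $e^\varphi$ is a rational function of $e^x$. Both are therefore algebraic over $\mathbb R(E)$. If $\varphi\notin V$, then Eq.(9), applied to the new entries together with $\varphi$, gives transcendence degree at least $m+2$. This is impossible.

**Step 3: the new $p_j$ can be replaced by free variables.** Introduce a real variable $t_j$ for each new $p_j$. In the order of the list, define analytic functions of $(x,t)$ on the whole space by
$$\hat x=x,\qquad \hat p_j=t_j\quad(p_j\text{ new}),\qquad \hat v_j=h_{c_j}(\hat p_j)\quad(v_j\text{ new}).$$
At each stage, extend $\xi\mapsto\hat\xi$ by $\mathbb Q$-linearity, fixing constants. In particular, $\hat p_j$ is defined before it is needed, even if $p_j$ is not new. By induction, substituting $t_j=p_j(x)$ into $\hat\xi$ returns $\xi$, for every $\xi\in V$.

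Write $y=(e^x,(e^{t_j})_j)$. Every $e^{\hat\xi}$ is algebraic over $\mathbb R(y)$, because it is built from $y$ and positive constants by products, rational powers and the maps in Eq.(10). Hence the analytic function
$$R(x,t)=e^{\hat\varphi(x,t)}-e^{\varphi(x)}$$
is algebraic over $\mathbb R(y)$.

Suppose that $R\not\equiv0$. Analytic functions on a connected domain form an integral domain. So there is a relation
$$Q_0(y)+Q_1(y)R+\dots+Q_r(y)R^r=0$$
with polynomials $Q_i$ and $Q_0\ne0$. Along the curve $t_j=p_j(x)$ we have $R=0$, and therefore $Q_0(e^x,(e^{p_j})_j)=0$ on $J$. This contradicts Step 1.

It follows that $\hat\varphi(x,t)=\varphi(x)$ for all real $x$ and $t$. The function $\hat\varphi(x,0)$ is a $b$-bounded gate network with one gate for each new $v_j$, as required.

In the shallow case, each $p_j$ is affine in $x$. By Step 1, no nontrivial linear combination of the new $v_i$ is affine in $x$. Thus no $v_i$ occurs in the expansion of $p_j$ in new entries, and the gate network is shallow. $\square$

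## C PROOF OF THEOREM 3

For the upper bound, let $m=\lceil|a|/b\rceil$ and $\lambda=a/m$. By Proposition 1(1),
$$g_a(x)=\sum_{i=0}^{m-1}\bigl[g_\lambda(x+i\lambda)-i\lambda\,h_\lambda(x+i\lambda)\bigr].$$
By Proposition 1(2), each bracket uses only the two neurons $g_\lambda(x+i\lambda)$ and $g_\lambda(-x-(i+1)\lambda)$, together with an affine term.

For the lower bound, Theorem 2 gives an identity
$$h_a(x)=\ell(x)+\sum_{j=1}^Nr_jh_{c_j}(w_jx+d_j),\qquad|c_j|\le b,$$
with $\ell$ affine. By Proposition 1(1), we may assume $a>0$. We compare poles, a method familiar from network identification (Fefferman, 1994). Differentiating and continuing meromorphically to $\mathbb C$ gives
$$\sigma(z+a)-\sigma(z)=\ell'+\sum_{j=1}^Nr_jw_j\bigl[\sigma(w_jz+d_j+c_j)-\sigma(w_jz+d_j)\bigr].$$
The poles of $\sigma$ are the odd multiples of $i\pi$, and all have residue $1$.

For real $t$, sum the residues on the half-line $\{\operatorname{Im}z=\pi,\ \operatorname{Re}z<t\}$. The left side gives $1$ for every $t\in(-a,0)$. The $j$-th term on the right can have poles on the line $\operatorname{Im}z=\pi$ only if $w_j$ is an odd integer. If it has any, it has exactly two, with opposite residues, at distance $|c_j/w_j|\le b$. Its contribution is therefore zero for $t$ outside an interval of length at most $b$. These $N$ intervals must cover $(-a,0)$, so $Nb\ge a$. $\square$

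## D PROOF OF THEOREM 4

We use two published bounds.

- **Multiplicity** (Gabrielov, 1999; see Binyamini, 2014, §1.2.2). Consider a polynomial vector field of degree at most $\delta$ on $\mathbb C^n$, a nonsingular point of it, and a polynomial $P$ of degree at most $d$. Along the trajectory through that point, $P$ either vanishes identically or vanishes at the point to order at most $2^{2n-1}\sum_{i=1}^n[d+(i-1)(\delta-1)]^{2n}$.
- **Quantifier elimination** (Basu et al., 2006, Theorem 14.16). Suppose a subset of $\mathbb R$ is defined by an existential formula with $k$ quantified variables, using integer polynomials of degree at most $\Delta\ge2$ and coefficient bit size at most $\tau$. Then it is defined by sign conditions on univariate integer polynomials of coefficient bit size at most $\tau\Delta^{Ck}$.

Let $B=\lceil e^b\rceil$. Let $S$ be the set of $A>0$ for which $h_{\ln A}$ is computed exactly by a $(\ln B)$-bounded gate network with $N$ gates. By Theorem 2 and Proposition 1(1), $e^{|a|}\in S$.

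**Step 1: $S$ is bounded above.** Otherwise, by Eq.(7), Softplus would be a uniform limit on $I$ of such gate networks. By Proposition 1(2), it would then be simulated by $2N$ $(\ln B)$-bounded neurons. This contradicts Corollary 1.

**Step 2: a differential system.** Write a gate network as
$$u_j=d_j+w_{j0}x+\sum_{1\le i<j}w_{ji}h_{c_i}(u_i),\qquad1\le j\le N+1,$$
with output $u_{N+1}$. Put $u_0=x$ and $c_0=\ln A$. For $0\le j\le N$, set $s_j=\sigma(u_j)$ and $t_j=\sigma(u_j+c_j)$. Define integer polynomials in $(w,s,t)$ by
$$D_0=1,\qquad D_j=w_{j0}+\sum_{1\le i<j}w_{ji}(t_i-s_i)D_i\quad(j\ge1).$$
By the chain rule, $u_j'=D_j$, and

$$s_j'=s_j(1-s_j)D_j,\qquad t_j'=t_j(1-t_j)D_j\qquad(0\le j\le N). \tag{11}$$

For fixed $w$, Eq.(11) is a polynomial vector field $Y$ of degree at most $N+1$ in $n=2N+2$ variables. It is nonsingular wherever $0<s_0<1$. The derivative of $u_{N+1}-h_{\ln A}$ is
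$$P=D_{N+1}-(t_0-s_0),$$
which has degree at most $N$ in $(s,t)$.

Put $M=n(2nN)^{2n}$. By the multiplicity bound and analyticity, $u_{N+1}-h_{\ln A}$ is constant on $\mathbb R$ if and only if

$$Y^mP=0\qquad(0\le m\le M) \tag{12}$$

at the point $(s(0),t(0))$. Note that $M$ does not depend on the weights.

**Step 3: an existential formula for $S$.** The values at $x=0$ satisfy

$$\begin{gathered}A>0,\qquad2s_0=1,\qquad(1+A)t_0=A,\qquad0<s_j,t_j<1,\\ t_j(1-s_j)\le Bs_j(1-t_j),\qquad s_j(1-t_j)\le Bt_j(1-s_j)\qquad(1\le j\le N).\end{gathered} \tag{13}$$

Conversely, take any $w$ and any values satisfying Eq.(13). Set $c_j=\sigma^{-1}(t_j)-\sigma^{-1}(s_j)$, so that $|c_j|\le\ln B$. Choose the biases $d_1,\dots,d_N$ successively to make $\sigma(u_j(0))=s_j$, and choose $d_{N+1}$ to make $u_{N+1}(0)=h_{\ln A}(0)$. The resulting network has the prescribed values at $x=0$.

Therefore $A\in S$ if and only if Eqs.(12) and (13) have a real solution $(w,s,t)$.

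**Step 4: the size of the formula.** There are $k\le CN^2$ quantified variables. For $j\ge1$, induction shows that $D_j$ has total degree at most $2j-1$ in $(w,s,t)$, and that the absolute values of its coefficients sum to at most $3^{j-1}$. All polynomials in Eqs.(12) and (13) thus have degree at most
$$\Delta=(2N+1)(M+1).$$
Each application of $Y$ multiplies the sum of the absolute values of the coefficients by at most $2\cdot3^N\Delta$. The coefficients in Eq.(12) are therefore at most $(3^{N+1}\Delta)^{M+1}$ in absolute value. Those in Eq.(13) have bit size at most $Cb$. Hence we may take $\tau\le b\Delta^C$.

By quantifier elimination, $S$ is defined by sign conditions on nonzero univariate integer polynomials of bit size at most $b\Delta^{CN^2}$. By Step 1, $\sup S$ is finite. It must be a root of one of these polynomials, since otherwise membership in $S$ would be constant near it. Cauchy's root bound now gives
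$$|a|\le\ln\sup S\le b\,\Delta^{CN^2}.$$
Since $\ln\Delta\le CN\ln(N+1)$, this proves Eq.(8). $\square$
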